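\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\Large The contrast threshold of the linear finite volume element method on uniformly refined meshes: solvability and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear finite volume element method on the Donald dual mesh is considered for planar symmetric elliptic problems whose coefficient varies inside the elements. An explicit number $K^*$ is found, depending only on the shapes of the triangles. It equals $13+6\sqrt5$ for scalar coefficients on right isosceles triangles. If the contrast inside each element is at most $K<K^*$, the scheme is stable for every mesh size and all jumps between elements, and it can be solved in nearly linear time. If $K>K^*$, then on every sufficiently fine uniform refinement some smooth coefficient with values in $[1,K]$ makes the scheme singular. Moreover, when large jumps between elements are allowed, solving the nonsingular systems with $O(n^2)$ unknowns is at least as hard, up to logarithmic factors, as solving general dense $n\times n$ systems. For tensor coefficients on the standard mesh of the square, this hardness holds with global contrast bounded by an absolute constant.
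\end{abstract}

\section{Introduction}

The finite volume element (FVE) method looks for a finite element function whose fluxes balance on the cells of a dual mesh. It is locally conservative and works on general triangulations. For linear elements and a coefficient which is constant on each element, its matrix is the Galerkin matrix, cf.\ \cite{BR}. When the coefficient varies inside the elements, the two matrices differ, and the FVE matrix is in general nonsymmetric.

The existing theory treats this difference as a perturbation. The coefficient is taken to be piecewise Lipschitz, the difference is then $O(h)$, and stability follows for sufficiently small $h$, cf.\ \cite{ELL,XZ}. The theory of solvers rests on the same estimate. Marcinkowski, Rahman, Loneland and Valdman \cite{MRLV} use it to prove a polylogarithmic bound for GMRES with an edge based additive Schwarz method (ASM), robust with respect to jumps between subdomains; see \cite{LMR} for Crouzeix--Raviart elements. They point to coefficients which vary rapidly inside the elements as a source of difficulty. The perturbation argument does not tell how much variation the scheme tolerates, or whether robust solvers exist when the variation is large.

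In this paper we answer both questions for uniformly refined planar meshes. Let $K$ bound the contrast inside each element. We compute a threshold $K^*$ from the shapes of the triangles. For $K<K^*$ the scheme is stable, and the symmetric preconditioner of \cite{MRLV} keeps its convergence factor, with no assumption of smoothness or of small $h$. For $K>K^*$, a smooth perturbation of the Laplacian on a bounded number of elements can make the scheme singular. In the same range, with large jumps between elements, every suitably scaled invertible $n\times n$ matrix has its inverse approximated by a block of the inverse of an FVE matrix of order $O(n^2)$. A robust solver of nearly linear cost would therefore solve all dense systems in nearly quadratic time. The differential problem is self-adjoint and elliptic throughout, so both phenomena are caused by the discretization.

Several of our tools are known. Testing stability element by element is standard, cf.\ \cite{XZ}. So are the analysis of GMRES in the inner product of the preconditioner, cf.\ \cite{St,SS}, and preconditioning by graph Laplacians, cf.\ \cite{BHV}. Contrast thresholds for a different property, the discrete maximum principle for finite elements, appear in \cite{DMP}. Hardness results for structured linear systems go back to Kyng and Zhang \cite{KZ}; see \cite{Aug} for Maxwell's equations, and \cite{CW} for a reduction of $n\times n$ determinants to planar matching problems on grids of side $O(n)$. The idea of removing crossings from a network with negative conductors comes from the work of Schr{\o}der \cite{Sch}. What is new, as far as we know, is the value of the threshold, the singular examples, and the proof that the FVE scheme produces negative conductors as soon as the threshold is exceeded.

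Section~\ref{s2} gives the differential problem and Section~\ref{s3} the scheme and the threshold. The main results, Theorems~\ref{tA}--\ref{tD}, are stated in Section~\ref{s4}. Their algebraic ingredients form the abstract framework of Section~\ref{s5}, and the proofs are completed in Section~\ref{s6}. Section~\ref{s7} contains examples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sym B=(B+B^T)/2$, $J$ for the counterclockwise rotation by $\pi/2$, and $x\wedge y=Jx\cdot y$. Inequalities between symmetric matrices refer to quadratic forms. The constants $c,C$, and those hidden in $\lesssim$, never depend on the mesh size or on jumps between elements. Costs are counted in real arithmetic operations.

\section{The differential problem}\label{s2}

On a connected polygon $\Omega\subset\R^2$ we consider
\[
-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
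\]
The coefficient $A$ is a bounded, uniformly positive definite, symmetric matrix function. We take it to be Borel and defined at every point, so that it can be integrated along segments. Its \emph{global contrast} is $\chi(A)=\sup\lambda_{\max}(A)/\inf\lambda_{\min}(A)$. We treat two cases in parallel: the \emph{scalar case}, where $A(x)$ is a multiple of $I$, and the general \emph{tensor case}. The energy form and norm are
\[
a(u,v)=\int_\Omega\nabla v^TA\nabla u\,dx,\qquad \|u\|_a^2=a(u,u).
\]

\section{The discrete problem}\label{s3}

Let $T_h$ be a conforming triangulation with $N$ interior nodes. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_x\}$. The Donald mesh consists of the control volumes $\omega_x$ obtained by joining the centroid of each triangle to its edge midpoints. The FVE solution $u_h\in V_h$ is defined by
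\[
a_h(u_h,v):=-\sum_x v(x)\int_{\partial\omega_x}A\nabla u_h\cdot\mathbf n\,ds=\sum_xv(x)\int_{\omega_x}f\,dx\qquad\forall v\in V_h .
\]
Its matrix is $L=(a_h(\phi_y,\phi_x))_{x,y}$. The Galerkin matrix is denoted by $L_a$.

Let $\tau$ be a triangle with vertices $x_1,x_2,x_3$ in counterclockwise order, angles $\gamma_k$, barycentric coordinates $\lambda_k$ and centroid $c_\tau$. For a cyclic permutation $(i,j,k)$ of $(1,2,3)$, let $\sigma_k$ be the segment from $c_\tau$ to the midpoint of $x_ix_j$, and put
\[
t_k=x_j-x_i,\qquad n_k=-\tfrac12J(x_k-c_\tau).
\]
The vector $n_k$ is normal to $\sigma_k$, has length $|\sigma_k|$, and points from $\omega_{x_i}$ to $\omega_{x_j}$. If $A_k$ is the average of $A$ on $\sigma_k$, then
\begin{equation}\label{eB}
a_h(u,v)=\sum_\tau|\tau|\,\nabla v^TB_\tau\nabla u,\qquad B_\tau=\frac1{|\tau|}\sum_{k=1}^3t_kn_k^TA_k .
\end{equation}
Any three positive definite averages can be prescribed, by setting $A=A_k$ on the triangle $c_\tau x_ix_j$. Whenever we prescribe averages, we mean this coefficient. For given averages, $B_\tau$ does not change under translation, dilation or point reflection of $\tau$.

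\begin{definition}
For $K\ge1$, the class $\mathcal A(K)$ consists of the coefficients, scalar or tensor according to the case, for which there are numbers $\rho_\tau>0$ with $\rho_\tau I\le A\le K\rho_\tau I$ in the interior of each $\tau\in T_h$.
\end{definition}

No relation between the numbers $\rho_\tau$ is required. The threshold of a triangle is
\begin{align}
K^*(\tau)&=1+\frac{6}{\sqrt{4+\delta^2}-2},& \delta&=\cot\gamma_{\min}-\cot\gamma_{\max}&&\text{(scalar case)},\label{eKs}\\
K^*(\tau)&=\frac{\zeta+1}{\zeta-1},& \zeta&=\max_{|\xi|=1}\frac1{|\tau|}\sum_k|n_k|\,|t_k\cdot\xi|&&\text{(tensor case)}.\label{eKt}
\end{align}
It exceeds $1$, and it is infinite only for an equilateral triangle in the scalar case. We set $K^*(T_h)=\min_{\tau\in T_h}K^*(\tau)$.

The translates of a triangle $\tau_0$ and of $-\tau_0$ tile the plane. In suitable affine coordinates, called \emph{lattice coordinates}, the tiling consists of the unit squares cut by their diagonals parallel to $(1,1)$. A \emph{$\tau_0$-patch of size $s$} is a part of $T_h$ similar to the part of this tiling in $[-s,s]^2$.

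The \emph{$\nu$-fold refinement} of a triangulation $T_0$ divides each edge into $\nu$ equal parts and each triangle into $\nu^2$ similar triangles. It has the same threshold as $T_0$. For $\nu\ge8$, the interior of each $\tau_0\in T_0$ contains a $\tau_0$-patch of size $\lfloor\nu/4\rfloor-1$.

\section{The threshold and the edge based ASM method}\label{s4}

\subsection{Below the threshold}

\begin{theorem}\label{tA}
Let $T_h$ be any triangulation, $1\le K<K^*=K^*(T_h)$, and $A\in\mathcal A(K)$. Then for $u,v\in V_h$
\begin{equation}\label{ecoer}
a_h(u,u)\ge\alpha\|u\|_a^2,\qquad|a_h(u,v)|\le\mu\|u\|_a\|v\|_a,\qquad\alpha=\frac{K^*-K}{K(K^*-1)},
\end{equation}
where $\alpha=1/K$ if $K^*=\infty$, and $\mu/K$ depends only on the smallest angle of $T_h$. In particular $L$ is nonsingular. Moreover:

(a) If $P$ is symmetric positive definite and $\kappa_1P\le L_a\le\kappa_2P$, then GMRES for $P^{-1}L$ in the inner product $a(\cdot,\cdot)$ has residuals satisfying
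\[
\|r_m\|_a\le\sqrt{\frac{\kappa_2}{\kappa_1}}\left(1-\Big(\frac{\alpha\kappa_1}{\mu\kappa_2}\Big)^2\right)^{m/2}\|r_0\|_a .
\]

(b) A randomized algorithm finds, with high probability, the solution to relative accuracy $\varepsilon\le1/2$ in $\|\cdot\|_a$ using $O(N\log^3N\log(1/\varepsilon))$ expected operations. The constant depends only on $K$, $\alpha$ and the smallest angle.
\end{theorem}

The symmetric preconditioner of \cite{MRLV} is covered by (a). There $P^{-1}$ is the sum of the exact $a$-solves on the subdomain spaces, the edge spaces and the coarse space. Assume that $T_h$ is quasi-uniform, that the subdomains form a shape regular coarse mesh of size $H$ aligned with it, and that $A$ has bounded contrast on each subdomain. Then $\kappa_2/\kappa_1\lesssim(1+\log(H/h))^2$ by \cite[Propositions 6.2 and 6.3]{MRLV}, whose proofs use no derivative of $A$. So the convergence factor obtained in \cite{MRLV} holds for every $h$ as long as $K<K^*$, with an additional prefactor $O(1+\log(H/h))$.

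\subsection{Above the threshold}

\begin{theorem}\label{tB}
Let $\tau_0$ be a triangle and $K>K^*(\tau_0)$. There is an integer $s_0$ with the following property. If $T_h$ contains a $\tau_0$-patch of size $s_0$, then $L$ is singular for some $A\in C^\infty(\overline\Omega)$ which satisfies $I\le A\le KI$, equals $I$ outside the patch, and is scalar in the scalar case.
\end{theorem}

Thus $K^*(T_0)$ is the exact threshold for unique solvability on the refinements of any triangulation $T_0$, and restricting to smooth coefficients does not change it.

We next describe the nonsingular systems. Call a real invertible $n\times n$ matrix $M$ \emph{normalized} if its absolute row and column sums are at most $1/2$. Then $\|M\|\le1/2$. Given nodes $X_1,\dots,X_n,Y_1,\dots,Y_n$, let $(L^{-1})_{YX}$ be the block of $L^{-1}$ with rows $Y_j$ and columns $X_i$.

\begin{theorem}\label{tC}
Let $K>K^*(T_0)$. There is a constant $C=C(T_0,K)$ such that for $\nu\ge Cn$ the $\nu$-fold refinement of $T_0$ has nodes $X_i,Y_j$ with the following property. For every normalized $M$, every $\kappa\ge\|M^{-1}\|$ and every $\varepsilon\in(0,1)$, one can compute in $O(\nu^2)$ operations a coefficient $A\in\mathcal A(K)$ for which $L$ is nonsingular and
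\[
\|(L^{-1})_{YX}-M^{-1}\|\le\varepsilon,\qquad\chi(A)+\|L\|+\|L^{-1}\|\le(\nu\kappa/\varepsilon)^C .
\]
\end{theorem}

For tensor coefficients, large jumps can be avoided and the representation is exact. By the \emph{standard mesh} we mean the mesh of the unit square by squares of side $h$, cut along the direction $(1,1)$.

\begin{theorem}\label{tD}
There are absolute constants $K_1,C$ such that the standard mesh with $h=1/(6n+2)$ has nodes $X_i,Y_j$ with the following property. For every normalized $M$, one can compute in $O(n^2)$ operations a tensor coefficient with $\chi(A)\le K_1$ for which $L$ is nonsingular and
\[
(L^{-1})_{YX}=M^{-1},\qquad\|L\|\le C,\qquad\|L^{-1}\|\le(2n)^C\|M^{-1}\| .
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider either the class $\mathcal A(K)$ with $K>K^*(T_0)$ on the refinements of $T_0$, or the tensor coefficients with $\chi(A)\le K_1$ on the standard meshes. Suppose that an algorithm solves every nonsingular FVE system of this family to relative Euclidean accuracy $\varepsilon$ in
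\[
O\big(N^\beta\log^b(N\chi(A)\operatorname{cond}(L)/\varepsilon)\big)
\]
operations, with $\beta\ge1$, $b\ge0$. Then every real $n\times n$ system with condition number at most a given $\kappa$ can be solved to relative accuracy $\varepsilon$ in $O(n^{2\beta}\log^b(n\kappa/\varepsilon))$ operations.
\end{corollary}

Let $\omega$ be the exponent of matrix multiplication. Nested dissection solves nonsingular planar systems in $N^{\omega/2+o(1)}$ operations, cf.\ \cite{LRT,AY}. Any $\beta<\omega/2$ would give a dense solver with exponent below $\omega$, and none is known, cf.\ \cite{Kel}. In this conditional sense, the cost exponent jumps from $1$ to $\omega/2$ at $K^*$.

We do not decide the case $K=K^*$. We also do not know whether the hardness persists for \emph{scalar} coefficients of bounded global contrast.

\section{The abstract framework}\label{s5}

\subsection{Coercive forms}

\begin{lemma}\label{lG}
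Assume \eqref{ecoer} and $\kappa_1P\le L_a\le\kappa_2P$. Put $T=P^{-1}L$, $\beta_1=\alpha\kappa_1$, $\beta_2=\mu\kappa_2$ and $\|u\|_P^2=u^TPu$. Then
\[
\|I-\beta_1\beta_2^{-2}T\|_P\le(1-\beta_1^2/\beta_2^2)^{1/2},
\]
and the bound in Theorem~\ref{tA}(a) holds.
\end{lemma}
\begin{proof}
We have $(Tu,v)_P=a_h(u,v)$. Hence $(Tu,u)_P\ge\beta_1\|u\|_P^2$ and $\|T\|_P\le\beta_2$. Expanding $\|u-\beta_1\beta_2^{-2}Tu\|_P^2$ gives the first claim, as in \cite{EES}. The $m$-th GMRES residual is at most $\|(I-\beta_1\beta_2^{-2}T)^mr_0\|_a$. Passing to the $P$-norm and back costs a factor $\sqrt{\kappa_2/\kappa_1}$.
\end{proof}

\subsection{Networks with signed conductances}

We shall use the following consequence of block elimination. Let $Z=(Z_{ij})_{i,j=1}^2$, and suppose that $Z_{22}$ and $\Sigma=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ are invertible. Then $Z$ is invertible, and
\begin{equation}\label{eS}
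(Z^{-1})_{11}=\Sigma^{-1},\qquad\|Z^{-1}\|\le\|Z_{22}^{-1}\|+(1+\|Z\|\,\|Z_{22}^{-1}\|)^2\|\Sigma^{-1}\| .
\end{equation}

A \emph{network of size $p$} assigns a real conductance $g_e$ to each edge $e=xy$ of the square grid $\{0,\dots,p+1\}^2$. Its matrix $\mathcal N$ is the symmetric matrix of the form $\sum_eg_e(u(x)-u(y))^2$ on functions which vanish on the boundary of the grid, called the \emph{ground}.

\begin{proposition}\label{pN}
For every normalized $M$, one can compute in $O(n^2)$ operations a network of size $3n$ with $|g_e|\le4$ such that $\mathcal N$ is invertible and
\[
(\mathcal N^{-1})_{YX}=M^{-1},\qquad\|\mathcal N^{-1}\|\le(2n)^C\|M^{-1}\| .
\]
The nodes $X_i,Y_j$ depend only on $n$, and $C$ is absolute.
\end{proposition}
\begin{proof}
Divide the interior nodes into $3\times3$ cells $(i,j)$, with rows numbered from the top and columns from the left. A cell has a center, four corners, and west, east, north and south nodes $\mathsf W_{ij},\mathsf E_{ij},\mathsf N_{ij},\mathsf S_{ij}$. We use the same symbols for the values at these nodes. The conductances are as follows.
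\begin{itemize}
\item The four edges at the center have conductance $4$.
\item The eight outer edges of the cell have conductance $-2$, except that the two at the northwest corner have $-2(1+M_{ij})$.
\item The edges $\mathsf E_{ij}\mathsf W_{i,j+1}$ and $\mathsf S_{ij}\mathsf N_{i+1,j}$ between cells have conductance $-1$.
\item The edge from $\mathsf W_{i1}$ to the ground has conductance $r_i=\sum_jM_{ij}$. The edge from $\mathsf N_{1j}$ to the ground has conductance $s_j=\sum_iM_{ij}$.
\item All other edges have conductance $0$.
\end{itemize}

Eliminate the centers and corners. They form a diagonal block with entries of modulus at least $2$. A center contributes conductance $1$ between each two of the four side nodes of its cell. A corner contributes $-1$, or $-1-M_{ij}$, between its two neighbors in the cell. The Schur complement is therefore the form
\begin{align*}
&\sum_{i,j}\big[(\mathsf W_{ij}-\mathsf E_{ij})^2+(\mathsf N_{ij}-\mathsf S_{ij})^2\big]
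-\sum_{i,\;j<n}(\mathsf E_{ij}-\mathsf W_{i,j+1})^2-\sum_{i<n,\;j}(\mathsf S_{ij}-\mathsf N_{i+1,j})^2\\
&\qquad-\sum_{i,j}M_{ij}(\mathsf W_{ij}-\mathsf N_{ij})^2+\sum_ir_i\mathsf W_{i1}^2+\sum_js_j\mathsf N_{1j}^2 .
\end{align*}
In row $i$ introduce the variables $x_i=\mathsf W_{i1}$, $e_i=\mathsf W_{in}-\mathsf E_{in}$, and, for $j<n$,
\[
p_{ij}=\mathsf W_{ij}-\mathsf W_{i,j+1},\qquad q_{ij}=\mathsf W_{ij}+\mathsf W_{i,j+1}-2\mathsf E_{ij}.
\]
Do the same in each column, starting from $y_j=\mathsf N_{1j}$. Let $p,q,e$ collect the variables of all rows and columns. This change of variables and its inverse have bounded entries.

The first line of the form becomes $p\cdot q+|e|^2$. The second line depends only on $(x,y,p)$. For $p=0$ we have $\mathsf W_{ij}=x_i$ and $\mathsf N_{ij}=y_j$, and the second line equals $2x^TMy$. In the variables $(z,p,q,e)$, where $z=(x,y)$, the matrix is thus
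\[
\begin{pmatrix}\widehat M&F_1&0&0\\F_1^T&F_2&\frac12I&0\\0&\frac12I&0&0\\0&0&0&I\end{pmatrix},\qquad
\widehat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},
\]
with $\|F_1\|,\|F_2\|$ polynomially bounded in $n$. In a system with this matrix, the third equation gives $p$, the first then gives $z$, and the second gives $q$. So the matrix is invertible, its inverse has norm at most $(2n)^C\|M^{-1}\|$, and the $(z,z)$ block of the inverse is $\widehat M^{-1}$. The $(y,x)$ block of $\widehat M^{-1}$ is $M^{-1}$. Take $X_i=\mathsf W_{i1}$ and $Y_j=\mathsf N_{1j}$, and apply \eqref{eS}.
\end{proof}

The next lemma justifies replacing large and small coefficients by perfect conductors and insulators.

\begin{lemma}\label{lP}
Let $Z,D,E$ be $3\times3$ block matrices, with $Z=\diag(Z_{11},0,0)$ and with the third block row and column of $D$ equal to zero. Let $\Gamma\ge1$ bound the norms of $D$, $E$, $Z_{11}^{-1}$, $D_{22}^{-1}$ and $E_{33}^{-1}$. If $\eta>0$ and $22\,\Gamma^2\sqrt\eta\le1$, then $L_\eta=\eta^{-1}Z+D+\eta E$ is invertible, and
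\[
\|L_\eta^{-1}\|\le2\Gamma/\eta,\qquad\|(L_\eta^{-1})_{22}-D_{22}^{-1}\|\le22\,\Gamma^3\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Let $S=\diag(\eta^{1/2}I,I,\eta^{-1/2}I)$. The difference between $SL_\eta S$ and $\diag(Z_{11},D_{22},E_{33})$ consists of three blocks from $D$ and eight from $E$, each of norm at most $\Gamma\sqrt\eta$. By a Neumann series, $(SL_\eta S)^{-1}$ has norm at most $2\Gamma$ and lies within $22\,\Gamma^3\sqrt\eta$ of the inverse of the block diagonal matrix. Finally, $L_\eta^{-1}=S(SL_\eta S)^{-1}S$.
\end{proof}

\section{Technical tools}\label{s6}

\subsection{The element matrix}

We have $\nabla\lambda_k=Jt_k/(2|\tau|)$, $\sum_k(x_k-c_\tau)\nabla\lambda_k^T=I$, and $t_j-t_i=-3(x_k-c_\tau)$. It follows that
\begin{equation}\label{eI}
\sum_kt_kn_k^T=|\tau|I,\qquad n_k=\frac{|\tau|}3(\nabla\lambda_j-\nabla\lambda_i),\qquad\sum_kt_k=\sum_kn_k=0 .
\end{equation}
In particular, adding $\theta I$ to all three averages adds $\theta I$ to $B_\tau$.

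\begin{proposition}\label{pT}
The matrix $\sym B_\tau$ is positive semidefinite for all averages $I\le A_k\le KI$, scalar or tensor according to the case, if and only if $K\le K^*(\tau)$.
\end{proposition}
\begin{proof}
\emph{Scalar case.} Let $A_k=a_kI$. Since $t_k\cdot n_k=\frac23|\tau|$, the trace of $B_\tau$ is positive. We have $t_i\wedge t_j=2|\tau|$ and $n_i\wedge n_j=|\tau|/6$. The Cauchy--Binet formula gives
\[
\det B_\tau=\tfrac13(a_1a_2+a_2a_3+a_3a_1).
\]
By the law of cosines,
\[
t_k\wedge n_k=\tfrac16\big(|x_k-x_j|^2-|x_k-x_i|^2\big)=\tfrac13|\tau|d_k,\qquad d_k=\cot\gamma_j-\cot\gamma_i .
\]
So the off-diagonal entries of $B_\tau$ differ by $\frac13\sum_ka_kd_k$, and
\[
36\det\sym B_\tau=12(a_1a_2+a_2a_3+a_3a_1)-\Big(\sum_ka_kd_k\Big)^2 .
\]
Semidefiniteness is a convex condition on $(a_1,a_2,a_3)$, so it suffices to check the vertices of $[1,K]^3$. Note that $\sum_kd_k=0$. A vertex with one entry $K$ gives the condition $d_k^2(K-1)^2\le12(2K+1)$. A vertex with two entries $K$ gives the weaker condition $d_k^2(K-1)^2\le12(K^2+2K)$. The other two vertices give none. As $\max_k|d_k|=\delta$, solving the first inequality for $K$ gives \eqref{eKs}.

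\emph{Tensor case.} Write $A_k=\frac{K+1}2I+\frac{K-1}2R_k$, with $R_k$ symmetric and $\|R_k\|\le1$. For $|\xi|=1$, the number $n_k^TR_k\xi$ lies in $[-|n_k|,|n_k|]$, and reflections attain both ends. By \eqref{eB} and \eqref{eI},
\[
\min_{A_1,A_2,A_3}\xi^TB_\tau\xi=\frac{K+1}2-\frac{K-1}{2|\tau|}\sum_k|n_k|\,|t_k\cdot\xi| .
\]
This gives \eqref{eKt}, provided $\zeta>1$. Now $\sum_k|n_k||t_k\cdot\xi|\ge\sum_k(n_k\cdot\xi)(t_k\cdot\xi)=|\tau|$. Equality would force $\xi$ to be parallel to two of the $n_k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tA}]
Suppose first that $K^*<\infty$, and put $s=(K-1)/(K^*-1)$. Each average can be written as $A_k=\rho_\tau((1-s)I+sA_k^*)$ with $I\le A_k^*\le K^*I$. Proposition~\ref{pT} gives $\sym B_\tau\ge(1-s)\rho_\tau I$. If $K^*=\infty$, the same argument works with any finite number larger than $K$ in place of $K^*$, and we let that number tend to infinity. Also $\|B_\tau\|\le K\rho_\tau\sum_k|t_k||n_k|/|\tau|$. Since
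\[
\sum_\tau\rho_\tau|u|_{H^1(\tau)}^2\le\|u\|_a^2\le K\sum_\tau\rho_\tau|u|_{H^1(\tau)}^2,
\]
we obtain \eqref{ecoer}. Lemma~\ref{lG} gives (a).

For (b), the averages determine $\rho_\tau$ up to a factor $K$. Hence $L_a$ is spectrally equivalent to the graph Laplacian with edge weights $\sum_{\tau\supset e}\rho_\tau$, where the boundary nodes are merged into one vertex with value zero. For a graph Laplacian with $O(N)$ edges and positive weights, the algorithm of Kyng and Sachdeva \cite{KS} computes, in $O(N\log^3N)$ expected operations, a Cholesky factorization with $O(N\log^3N)$ entries. With high probability the factored matrix lies between $1/2$ and $3/2$ times the Laplacian. Take it as $P$, and perform $O(\log(1/\varepsilon))$ Richardson steps as in Lemma~\ref{lG}.
\end{proof}

The trace of the element stiffness matrix associated with $B$ is $\operatorname{tr}_\tau B=|\tau|\sum_l\nabla\lambda_l^TB\nabla\lambda_l$.

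\begin{lemma}\label{lT}
A real $2\times2$ matrix $B$ equals $B_\tau$ for some symmetric positive definite averages if and only if $\operatorname{tr}_\tau B>0$. The averages can be chosen as continuous rational functions of $B$.
\end{lemma}
\begin{proof}
By \eqref{eB} and \eqref{eI},
\[
\operatorname{tr}_\tau B_\tau=\sum_kn_k^TA_k(\nabla\lambda_j-\nabla\lambda_i)=\frac3{|\tau|}\sum_kn_k^TA_kn_k>0 .
\]
Conversely, let $\operatorname{tr}_\tau B>0$. By \eqref{eI} and $\sum_l\nabla\lambda_l=0$, we have
\[
\beta:=\tfrac13\sum_kn_k^TBn_k=\tfrac19|\tau|\operatorname{tr}_\tau B>0 .
\]
The $n_k$ span $\R^2$ and sum to zero. So there is a unique vector $y$ with $y\cdot n_k=\beta-n_k^TBn_k$ for all $k$. The vectors $m_k=B^Tn_k+y$ satisfy $m_k\cdot n_k=\beta$ and $\sum_kt_km_k^T=|\tau|B$. The matrices
\[
A_k=\beta^{-1}m_km_k^T+|n_k|^{-2}(Jn_k)(Jn_k)^T
\]
are positive definite and satisfy $A_kn_k=m_k$.
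\end{proof}

\subsection{Singular systems}

We now work on the tiling generated by $\tau_0$. Nodes and rectangles are described in lattice coordinates, while gradients and integrals refer to the physical coordinates. Averages prescribed on $\tau_0$ are carried to the other triangles by translation and point reflection, so they give the same matrix $B$ on all of them. For a lattice rectangle $R$, let $V_0(R)$ consist of the continuous piecewise linear functions vanishing on $\partial R$, extended by zero. Put $Q_m=[0,m]^2$.

The skew part of a constant matrix is a multiple of $J$. By Green's formula,
\begin{equation}\label{eJ}
\int_R\nabla v^TJ\nabla u\,dx=\pm\tfrac12\sum_{xy}\big(v(x)u(y)-v(y)u(x)\big),
\end{equation}
summed over the oriented edges of $\partial R$. This vanishes if one of the two functions lies in $V_0(R)$.

Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$. The matrices $t_kt_k^T$ form a basis of the symmetric matrices. So for finitely supported $v$,
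\begin{equation}\label{eW}
\int\nabla v^TB\nabla u\,dx=\sum_x\sum_{k=1}^3w_k\,(u(x+e_k)-u(x))\,(v(x+e_k)-v(x)),
\end{equation}
where $(w_1,w_2,w_3)$ vanishes only if $\sym B=0$.

\begin{lemma}\label{lO}
If $\xi^TB\xi<0$ for some $\xi$, then for some $m$ there is a $u\in V_0(Q_m)$ with $\int\nabla u^TB\nabla u\,dx<0$.
\end{lemma}
\begin{proof}
Take a nonzero $\psi_0\in C_c^\infty$ supported in the interior of $Q_1$, and let $\psi=\psi_0\sin(\lambda\,\xi\cdot x)$. Then
\[
\int\nabla\psi^TB\nabla\psi\,dx=\tfrac12\lambda^2\,\xi^TB\xi\int\psi_0^2\,dx+o(\lambda^2),
\]
which is negative for large $\lambda$. Interpolate $\psi$ on the tiling scaled by $1/m$, with $m$ large, and dilate by $m$. The integral is invariant under dilation.
\end{proof}

Loss of coercivity does not by itself make a nonsymmetric matrix singular. In the next proof we therefore embed an indefinite region in a large coercive region with the same skew part. This makes the problem symmetric in the limit.

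\begin{proof}[Proof of Theorem~\ref{tB}]
\emph{Step 1: a family of coefficients.} Write $K^*=K^*(\tau_0)$. Choose $K'>K^*$ close to $K^*$ and then $\theta_0>0$ such that
\[
K'+\theta_0\le K,\qquad(K'+\theta_0)/(1+\theta_0)<K^* .
\]
By Proposition~\ref{pT}, there are averages $I\le A_k^0\le K'I$ whose matrix $B$ has a negative direction. By the proof of Theorem~\ref{tA}, $S_0=\sym B+\theta_0I$ is positive definite. Fix $Q=Q_m$ as in Lemma~\ref{lO}.

After a similarity, let $T_h$ coincide with the tiling on $[-s-1,s+1]^2$, where $s>m$. Let $\theta=(\theta_\sigma)$ be indexed by the dual segments in $Q$. Define $A_\theta$ to be $I$ outside $[-s,s]^2$. Inside, give it the averages $A_k^0+(\theta_0-\theta_\sigma)I$ on the segments in $Q$, and $A_k^0+\theta_0I$ on the other segments. If all $\theta_\sigma\in[0,\theta_0]$, then $I\le A_\theta\le KI$.

For a segment $\sigma$ with vectors $t_\sigma,n_\sigma$, put $d_\sigma(v)=t_\sigma\cdot\nabla v$ and $q_\sigma(u)=n_\sigma\cdot\nabla u$, evaluated on the triangle containing $\sigma$. The FVE form of $A_\theta$ is
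\[
a_h^\theta(u,v)=a_h^0(u,v)-\sum_\sigma\theta_\sigma d_\sigma(v)q_\sigma(u).
\]
Here $a_h^0(u,u)\ge c|u|^2_{H^1(\Omega)}$, with $c$ independent of $s$ and of the mesh outside the patch. Define $u_\sigma\in V_h$ by $a_h^0(u_\sigma,v)=d_\sigma(v)$ for all $v\in V_h$, and let $G=(q_\sigma(u_{\sigma'}))_{\sigma,\sigma'}$. Sylvester's determinant identity gives
\begin{equation}\label{edet}
\det L_\theta=\det L_0\cdot\det(I-\diag(\theta)G).
\end{equation}

\emph{Step 2: the limit of large patches.} Let $\mathcal H$ be the Hilbert space of continuous piecewise linear functions on the whole tiling with square integrable gradient, modulo constants. Its inner product is $(u,v)_{\mathcal H}=\int\nabla v^TS_0\nabla u\,dx$.

If $u\in\mathcal H$ is orthogonal to all finitely supported functions, then $u=0$ in $\mathcal H$. Indeed, by \eqref{eW}, the square summable differences $u(\cdot+e_k)-u$ solve a homogeneous difference equation with constant coefficients. Its symbol is a nonzero trigonometric polynomial, so their Fourier transforms vanish almost everywhere.

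Let $u_\sigma^\infty\in\mathcal H$ represent the functional $d_\sigma$, and let $G^\infty=(q_\sigma(u^\infty_{\sigma'}))$. We claim that $G\to G^\infty$ as $s\to\infty$, uniformly with respect to the mesh outside the patch. Take any sequence of meshes with $s\to\infty$. By coercivity, $|u_\sigma|_{H^1(\Omega)}$ is bounded. Along a subsequence, $\nabla u_\sigma$ therefore converges on each triangle to $\nabla u$ for some $u\in\mathcal H$. By \eqref{eJ}, $(u,v)_{\mathcal H}=d_\sigma(v)$ for every finitely supported $v$. Hence $u=u_\sigma^\infty$, which proves the claim.

\emph{Step 3: a change of sign.} Put $F(\theta)=\det(I-\diag(\theta)G^\infty)$. Consider the finite rank operator $\Pi u=\sum_\sigma q_\sigma(u)u_\sigma^\infty$ on $\mathcal H$. By \eqref{eI},
\[
(\Pi u,v)_{\mathcal H}=\int_Q\nabla u\cdot\nabla v\,dx,
\]
so $\Pi$ is self-adjoint. The function of Lemma~\ref{lO} satisfies $(u,u)_{\mathcal H}<\theta_0(\Pi u,u)_{\mathcal H}$. Thus $\Pi$ has an eigenvalue $1/t$ with $0<t<\theta_0$. The nonzero eigenvalues of $\Pi$ and $G^\infty$ coincide, so $F(t,\dots,t)=0$.

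The polynomial $F$ is affine in each variable, hence harmonic, and $F(0)=1$. It vanishes at an interior point of the cube $0<\theta_\sigma<\theta_0$. By the strong maximum principle it takes both signs in this cube, say at $\theta^+$ and $\theta^-$. By Step 2 and \eqref{edet}, there is an $s$, depending only on $\tau_0$ and $K$, for which $\det L_{\theta^+}$ and $\det L_{\theta^-}$ have opposite signs. Put $s_0=s+1$.

\emph{Step 4: smoothing.} Mollify $A_{\theta^+}$ and $A_{\theta^-}$. This preserves the bounds and the property of being scalar. For a small radius, the results equal $I$ outside the patch of size $s_0$. The segment averages converge as the radius tends to zero, because $A_{\theta^\pm}$ is constant near each inner point of a segment. So the two determinants keep their signs. Some convex combination of the two smooth coefficients then has $\det L=0$.
\end{proof}

\subsection{Negative conductances}

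Let $K>K^*(\tau_0)$, and fix averages $I\le A_k^0\le KI$ whose matrix $B$ has a negative direction. By Lemma~\ref{lT}, $B$ also has a positive direction. For $0\le t\le1$, the averages $(1-t)I+tA_k^0$ lie between $I$ and $KI$ and give $B_t=(1-t)I+tB$. Fix $m$ as in Lemma~\ref{lO}.

Let $R$ be a lattice rectangle and $z$ a node of $\partial R$. Put $b_t(u,v)=\int_R\nabla v^TB_t\nabla u\,dx$. By \eqref{eJ}, this form is symmetric on $V_0(R)+\R\phi_z$. When it is positive definite on $V_0(R)$, define
\[
g(t)=\min\{b_t(u,u):u\in\phi_z+V_0(R)\}.
\]
Consider functions which take a common value $u_0$ at all nodes of $\partial R$ other than $z$. The form $b_t$ vanishes when either argument is constant. So eliminating the interior nodes of $R$ leaves exactly
\begin{equation}\label{e2}
g(t)\,(u(z)-u_0)(v(z)-v_0).
\end{equation}
The rectangle thus acts as a conductance $g(t)$. Clearly $g(0)>0$.

\begin{proposition}\label{pD}
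There are a rectangle $R=[0,m]\times[0,r]$ with $2\le r\le m$, a node $z=(i,r)$ with $1\le i\le m$, and $t_-\in(0,1)$ such that $b_{t_-}$ is positive definite on $V_0(R)$ and $g(t_-)<0$. The same holds with the two lattice coordinates interchanged.
\end{proposition}
\begin{proof}
Let $t_1\in(0,1)$ be the first $t$ for which $\int\nabla u^TB_t\nabla u\,dx$ is not positive definite on $V_0(Q_m)$. Let $\varphi\ne0$ be a null vector at $t_1$, and let $w_k$ be the weights of $B_{t_1}$ in \eqref{eW}. They are not all zero, since $B_{t_1}$ has a positive direction. If $w_2=w_3=0$, the form would be definite on $V_0(Q_m)$. Hence $(w_2,w_3)\ne(0,0)$.

Let $r-1$ be the highest row in which $\varphi$ is nonzero, and let $R=[0,m]\times[0,r]$. Then $\varphi\in V_0(R)$. For $z=(i,r)$, formula \eqref{eW} gives
\[
b_{t_1}(\varphi,\phi_z)=-w_2\,\varphi(i,r-1)-w_3\,\varphi(i-1,r-1).
\]
If $w_2\ne0$, take the least $i$ with $\varphi(i,r-1)\ne0$. Otherwise take any $i$ with $\varphi(i-1,r-1)\ne0$. In both cases $1\le i\le m$ and $b_{t_1}(\varphi,\phi_z)\ne0$.

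For $t<t_1$ the form $b_t$ is positive definite on $V_0(R)$. Minimizing over $\phi_z+\R\varphi$ gives
\[
g(t)\le b_t(\phi_z,\phi_z)-\frac{b_t(\varphi,\phi_z)^2}{b_t(\varphi,\varphi)} .
\]
The right-hand side tends to $-\infty$ as $t\uparrow t_1$. The argument is symmetric in the two coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tC}]
Choose $\tau_0\in T_0$ with $K>K^*(\tau_0)$. Let $(g_e)$ be the network of Proposition~\ref{pN}, of size $p=3n$. We realize it in a $\tau_0$-patch. Some triangles will be declared \emph{conducting}. A \emph{conductor} is a connected component of the union of the closed conducting triangles.

\emph{Step 1: one device.} Suppose that the half planes $y\le0$ and $y\ge m+2$ are conducting, and place the rectangle $R$ of Proposition~\ref{pD} between them. Declare the following triangles conducting, as the \emph{lower lead}:
\begin{itemize}
\item those in $[-1,0]\times[0,r]$;
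\item those in $[m,m+1]\times[0,r]$ if $i<m$, and those in $[m,m+1]\times[0,r-1]$ if $i=m$;
\item those with vertices $(k,r),(k+1,r),(k+1,r+1)$, for $0\le k<m$ and $k\notin\{i-1,i\}$.
\end{itemize}
The \emph{upper lead} consists of the triangle $(i,r),(i,r+1),(i+1,r+1)$ and the triangles in $[i,i+1]\times[r+1,m+2]$.

The two leads have no common vertex, and neither contains an interior node of $R$. The node $z$ belongs to the upper conductor, and all other nodes of $\partial R$ belong to the lower one. We call $R$ with its leads a \emph{device}. It lies in $[-1,m+1]\times[0,m+2]$. Interchanging the coordinates gives devices for gaps of the other orientation.

\emph{Step 2: the layout.} Arrange $p\times p$ conducting lattice squares of side $2m+7$, separated by gaps of width $m+2$. Surround the array by one more gap of this width, and declare all triangles of $T_h$ beyond it conducting. They form the ground conductor, which contains $\partial\Omega$. The layout fits inside $\tau_0$ if $\nu\ge Cn$.

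Each network edge $e$ with an interior endpoint corresponds to a rectangular gap of length $2m+7$ between two conductors. Place two devices in it, at distance $1$ from each other and from the ends of the gap. Distinct squares, together with their leads, remain distinct conductors, and they are disjoint from the ground.

Define a coefficient $A^d$ which is zero outside the rectangles of the devices. On the first rectangle of the gap $e$, it has the averages
\[
\frac5{|g(t_-)|}\big((1-t_-)I+t_-A_k^0\big).
\]
On the second it equals $(g_e+5)I/g(0)$. By \eqref{e2}, the two conductances are $-5$ and $g_e+5\in[1,9]$, with sum $g_e$. For $\eta>0$ put
\[
A=\eta^{-1}\mathbf 1_{\text{conducting}}\,I+A^d+\eta I .
\]
Then $A\in\mathcal A(K)$ and $L=\eta^{-1}Z+D+\eta E$. Here $Z$ and $E$ are the stiffness matrices of the Laplacian on the conducting triangles and on $\Omega$, and $D$ is the FVE matrix of $A^d$.

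\emph{Step 3: small $\eta$.} Select one node in each conductor other than the ground. Use the following basis of $V_h$, in three groups:
\begin{enumerate}
\item the functions $\phi_x$ at the conductor nodes in $\Omega$ which were not selected;
\item the sums $\sum_x\phi_x$ over the nodes of each conductor other than the ground, and the functions $\phi_x$ at the interior nodes of the device rectangles;
\item the remaining functions $\phi_x$.
\end{enumerate}
The change of basis and its inverse have entries in $\{0,\pm1\}$. In this basis $Z,D,E$ have the block structure of Lemma~\ref{lP}, and their norms are at most $\nu^C$.

Every node in the first group is joined to a selected node or to $\partial\Omega$ by a path of at most $C\nu^2$ conducting edges. Summing differences along these paths gives $\|Z_{11}^{-1}\|\le\nu^C$. Paths to $\partial\Omega$ give $\|E_{33}^{-1}\|\le\nu^C$ in the same way.

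In $D_{22}$, the interior nodes of the devices form a block diagonal matrix. Its blocks are fixed positive definite matrices, multiplied by factors in $[c,C]$. By \eqref{e2}, the Schur complement is exactly $\mathcal N$. So \eqref{eS} and Proposition~\ref{pN} give $\|D_{22}^{-1}\|\le\nu^C\kappa$, and $\mathcal N^{-1}$ is the block of $D_{22}^{-1}$ belonging to the conductors.

Apply Lemma~\ref{lP} with $\Gamma=\nu^C\kappa$ and $\eta=(\varepsilon/(\nu\kappa))^{C'}$, for a sufficiently large integer $C'$. The value of a function at a selected node is its coordinate for that conductor. Hence the entries of $L^{-1}$ at the selected nodes are the corresponding entries of the $(2,2)$ block in the lemma. Take as $X_i,Y_j$ the selected nodes of the squares representing the network nodes of the same names. The asserted bounds follow. The devices depend only on $\tau_0$ and $K$, so $A$ is computed in $O(\nu^2)$ operations.
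\end{proof}

\begin{proof}[Proof of Theorem~\ref{tD}]
Take the network of Proposition~\ref{pN}, and identify its node $(i,j)$ with the mesh node $(2ih,2jh)$. We assign weights $w_e$ to the mesh edges.

A network edge of conductance $g$, not on $\partial\Omega$, consists of two mesh edges. Give them the weights $8$ and $8g/(8-g)$. Their sum is $64/(8-g)\ge16/3$, and their conductance in series is $g$. In each cell of side $2h$, give weight $1$ to one edge at the center. All other edges get weight $0$.

Let $L'$ be the matrix of the form $\sum_{e=xy}w_e(u(x)-u(y))^2$ on $V_h$. Eliminating the cell centers contributes nothing, since each has only one edge of nonzero weight. Eliminating the midpoints of the network edges then gives $\mathcal N$. By \eqref{eS}, $L'$ has the properties claimed for $L$.

It remains to realize $L'$ as an FVE matrix. Split each weight equally between the adjacent triangles. The eight triangles of a cell then carry a total weight of at least $1$. They are connected through the inner edges of the cell. Moving an amount from one side of an edge to the other does not change $L'$. Doing so along a fixed spanning tree, we arrange that each triangle carries one eighth of the total.

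Each triangle now has weights $w_k^\tau$, bounded by an absolute constant, with sum at least $1/8$. The matrix $B=|\tau|^{-1}\sum_kw_k^\tau t_kt_k^T$ reproduces these weights and has $\operatorname{tr}_\tau B=2\sum_kw_k^\tau\ge1/4$. These matrices lie in a fixed compact subset of $\{\operatorname{tr}_\tau B>0\}$. By Lemma~\ref{lT} and dilation invariance, they are realized by averages from a fixed compact set of positive definite matrices. Thus $L=L'$ and $\chi(A)\le K_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Scale the system $Mx=y$ so that the largest absolute row or column sum of $M$ is $1/2$. Then $\|M^{-1}\|\le2\sqrt n\,\kappa$ and $\|y\|\le\|x\|/2$. Apply Theorem~\ref{tC} with $\nu=\lceil Cn\rceil$, or Theorem~\ref{tD}. In both cases $N=O(n^2)$.

Take the right-hand side equal to $y_i$ at $X_i$ and zero elsewhere. It comes from an $f$ which is constant on each control volume. The values of the exact FVE solution at the nodes $Y_j$ differ from $x$ by at most $\varepsilon\|y\|$ in norm. Solving the FVE system to relative accuracy $(\varepsilon/(2n\kappa))^{C''}$, with $C''$ large enough, adds an error of at most $\varepsilon\|y\|$. The contrast and the condition number are polynomial in $n\kappa/\varepsilon$, which gives the stated cost.
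\end{proof}

\section{Examples}\label{s7}

The values in this section are exact evaluations of the formulas above. For the two most common element shapes, \eqref{eKs} and \eqref{eKt} give the following thresholds.

\begin{center}
\begin{tabular}{|l|cc|}\hline
triangle & scalar case & tensor case\\ \hline
equilateral & $\infty$ & $7$\\
right isosceles & $13+6\sqrt5\approx26.42$ & $(5+2\sqrt{10})/3\approx3.77$\\ \hline
\end{tabular}
\end{center}

The coefficients tested in \cite{MRLV} are of the form $2+\sin(k\pi x)\sin(k\pi y)$, multiplied by a constant on each subdomain. They belong to $\mathcal A(3)$. On right isosceles triangles they are covered by Theorem~\ref{tA} for every $h$, every frequency $k$ and all jumps.

A layered medium shows what happens at the threshold. On the standard mesh, let $A=KI$ where $\operatorname{dist}(y,h\mathbb Z)<h/3$, and $A=I$ elsewhere. In each triangle, the segment meeting the horizontal edge has average $KI$, and the other two have average $I$. By \eqref{eB},
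\[
B_\tau=\frac13\begin{pmatrix}2K+1&1-K\\0&3\end{pmatrix}\qquad\text{for all }\tau .
\]
By \eqref{eJ}, $L$ is exactly the Galerkin matrix of the operator
\[
u\mapsto-\tfrac13\big((2K+1)u_{xx}-(K-1)u_{xy}+3u_{yy}\big).
\]
This operator is elliptic for $K<13+6\sqrt5$ and hyperbolic for $K>13+6\sqrt5$. Beyond the threshold, the scheme thus discretizes a Dirichlet problem for a wave equation. The matrix $L$ is symmetric here, so Theorem~\ref{tA} and Lemma~\ref{lO} show that the least $K\ge1$ for which it is singular tends to $13+6\sqrt5$ as $h\to0$.

\begin{thebibliography}{99}\small
\bibitem{AY} N. Alon and R. Yuster, Matrix sparsification and nested dissection over arbitrary fields, J. ACM 60 (2013).
\bibitem{Aug} Y. Augenstein, Maxwell's equations are universal for sparse linear algebra, arXiv:2610.38913.
\bibitem{BR} R. E. Bank and D. J. Rose, Some error estimates for the box method, SIAM J. Numer. Anal. 24 (1987).
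\bibitem{BHV} E. G. Boman, B. Hendrickson and S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008).
\bibitem{CW} R. Curticapean and J. Wang, Planar perfect matching counting is as hard as determinants, arXiv:2606.03975.
\bibitem{EES} S. C. Eisenstat, H. C. Elman and M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983).
\bibitem{ELL} R. E. Ewing, T. Lin and Y. Lin, On the accuracy of the finite volume element method based on piecewise linear polynomials, SIAM J. Numer. Anal. 39 (2002).
\bibitem{Kel} J. A. Kelner, Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations, arXiv:2609.38101.
\bibitem{KS} R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, Proc. FOCS 2016.
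\bibitem{KZ} R. Kyng and P. Zhang, Hardness results for structured linear systems, Proc. FOCS 2017.
\bibitem{LRT} R. J. Lipton, D. J. Rose and R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).
\bibitem{LMR} A. Loneland, L. Marcinkowski and T. Rahman, Additive average Schwarz method for a Crouzeix--Raviart finite volume element discretization of elliptic problems with heterogeneous coefficients, arXiv:1405.3494.
\bibitem{MRLV} L. Marcinkowski, T. Rahman, A. Loneland and J. Valdman, Additive Schwarz preconditioner for the general finite volume element discretization of symmetric elliptic problems, arXiv:1405.0185.
\bibitem{SS} M. Sarkis and D. B. Szyld, Optimal left and right additive Schwarz preconditioning for minimal residual methods with Euclidean and energy norms, Comput. Methods Appl. Mech. Engrg. 196 (2007).
\bibitem{Sch} K. Schr{\o}der, Mixed-sign conductor networks, REU paper, University of Washington, 1995.
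\bibitem{DMP} Sharp mesh and contrast conditions for discrete maximum principles with variable diffusion, preprint, arXiv:2612.19851.
\bibitem{St} G. Starke, Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems, Numer. Math. 78 (1997).
\bibitem{XZ} J. Xu and Q. Zou, Analysis of linear and quadratic simplicial finite volume methods for elliptic equations, Numer. Math. 111 (2009).
\end{thebibliography}

\end{document}
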